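# Estimating the Mixing Coefficients of Totally Positive Markov Processes without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the β-mixing coefficients of a stationary real-valued Markov process from one sample path of length $n$, assuming that the law of $(X_0,X_1)$ is totally positive of order three. This assumption requires no density and no smoothness, and it holds for every stationary regular scalar diffusion or birth–death process observed at equally spaced times. When the relaxation time $t_{\rm rel}$ is finite, a rank-based estimator with no tuning parameter has expected error $O\big(\sqrt{(m+t_{\rm rel})\log\log n/n}\big)$ at lag $m$. For lags up to the relaxation time, this is minimax optimal up to the factor $\sqrt{\log\log n}$. Under geometric ergodicity in place of a finite relaxation time, a polynomial-time estimator recovers all the coefficients simultaneously with error $O(n^{-1/2}\log^{3/2}n)$. Order three is the threshold for such rates. Among exponentially mixing processes, the minimax rate at each fixed lag is $n^{-1/3}$ up to logarithms under total positivity of order two, and stochastic monotonicity allows no uniformly consistent estimator.

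*Keywords:* β-mixing, estimation, total positivity, Markov process, diffusion, minimax rate

## 1 Introduction

Finite-sample guarantees for dependent data are expressed through mixing coefficients, and these are rarely known. Grünewälder and Khaleghi [1] showed how to estimate them for a geometrically ergodic Markov process on the real line. Their method first estimates a bivariate density. It therefore needs smoothness, converges at a nonparametric rate, and takes smoothness and mixing bounds as inputs.

The target itself has little to do with smoothness. An increasing change of variable leaves the mixing coefficients unchanged, a fact used in the experiments of [1], but it can destroy the density. It is natural to ask which properties that survive such a change make the coefficients estimable, and how fast. We answer this question for the hierarchy of total positivity.

**β-mixing coefficients.** Let $(X_t)$ be a stationary real-valued Markov process with marginal law $\pi$. Write $\mu_m$ for the law of $(X_0,X_m)$, and put $\pi^2=\pi\otimes\pi$ and $\nu_m=\mu_m-\pi^2$. By the Markov property [2],
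$$\beta(m)=\sup_{S\ \text{Borel}}\nu_m(S).$$
This sequence is nonincreasing. Geometric ergodicity implies
$$\beta(m)\le \eta e^{-\gamma m},\qquad m\ge1,\tag{1}$$
for some $\eta\ge1$ and $\gamma>0$. Let $\rho(m)$ be the maximal correlation of $X_0$ and $X_m$. It is submultiplicative in $m$, and we call $t_{\rm rel}=\min\{k\ge1:\rho(k)\le1/2\}$ the relaxation time.

**Totally positive Markov processes.** A matrix is $\mathrm{TP}_r$ if all its minors of order at most $r$ are nonnegative. A law $\mu$ on $\mathbb R^2$ is $\mathrm{TP}_r$ if the matrix $(\mu(I_i\times J_j))$ is $\mathrm{TP}_r$ for all intervals $I_1<I_2<\cdots$ and $J_1<J_2<\cdots$. We call the process $\mathrm{TP}_r$ if $\mu_1$ is. A $\mathrm{TP}_2$ process is stochastically monotone, meaning that $\Pr(X_1>y\mid X_0=x)$ is nondecreasing in $x$. Scalar diffusions, birth–death processes and Gaussian autoregressions with a nondecreasing regression function are $\mathrm{TP}_r$ for every $r$.

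**Overview of the main results.** For every $\mathrm{TP}_3$ process with finite relaxation time, Theorem 4 gives an estimator with
$$\mathbb E|\check\beta(m)-\beta(m)|\le C\sqrt{\frac{(m+t_{\rm rel})\log\log n}{n}},$$
where $C$ is an absolute constant. For $m\le t_{\rm rel}\le n$, a lower bound matches this up to the iterated logarithm. For $\mathrm{TP}_3$ processes satisfying (1), Theorem 3 gives a simpler estimator whose error, maximized over all lags, is $O(n^{-1/2}\log^{3/2}n)$. Both estimators use only ranks, and neither needs a bound on the mixing rate.

Theorem 5 determines what happens below order three. At each fixed lag, over the processes satisfying (1) with fixed $\eta\ge1$ and $0<\gamma\le\log2$, the minimax risks are as follows.

| Assumption | Minimax risk, up to logarithmic factors |
|---|---|
| $\mathrm{TP}_3$ | $n^{-1/2}$ |
| $\mathrm{TP}_2$ | $n^{-1/3}$ |
| stochastic monotonicity | bounded away from zero |

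The $\mathrm{TP}_3$ results come from one algebraic fact. If the product of its marginals is subtracted from a $\mathrm{TP}_3$ probability matrix, the contiguous $2\times2$ minors of the difference are nonnegative. This forces the set on which $\nu_m$ is positive to be a band between two monotone curves. It also implies that a fixed fraction of the error of any candidate band lies on an increasing sequence of wholly misclassified rectangles, where it can be detected.

**Related literature.** For densities in $B^s_{1,\infty}(\mathbb R^2)$ with $s>1$, the rate in [1] is $n^{-[s]/(2[s]+2)}\log n$, where $[s]$ is the largest integer strictly below $s$. On a finite state space $\mathcal X$ it is $|\mathcal X|n^{-1/2}\log n$. Wolfer and Alquier [3] treat countable spaces, with bounds involving the size of the space or an entropy of the joint laws. Judd and Esposito [4] give impossibility results for the associated average mixing time. Histogram estimators were proposed in [5], and consistency without rates was obtained for ergodic processes in [6]. Our hypothesis neither implies nor follows from the smoothness assumed in [1]. We know of no earlier near-parametric rate that covers arbitrary scalar diffusions.

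Several ingredients have precedents.

- For a $\mathrm{TP}_3$ kernel, the transition density relative to $\pi$ is unimodal in each variable. This follows from variation diminishing [7], and a birth–death version is used in [8].
- Reducing total variation to sets with few crossings is a standard device in distribution testing [9].
- For independent uniform points in the square, the discrepancy over monotone regions has exact order $n^{-1/2}\log^{3/4}n$ [10]. A uniform law over bands therefore cannot give Theorem 4.
- Density estimation under $\mathrm{TP}_2$ is studied in [11].
- Our $\mathrm{TP}_2$ lower bound uses the moment-matching method of [12, 13].

**Organization.** Section 2 fixes notation and Section 3 states the estimation problem. The estimators and theorems are in Section 4, followed by examples in Section 5 and a discussion in Section 6. Section 7 contains the proofs.

## 2 Preliminaries

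The letters $c,C$ denote positive absolute constants that may change from line to line, unless a dependence is stated.

**Grids.** A *grid* $\mathcal G$ is a finite partition of the state space into intervals of positive mass, used on both axes. Its *mesh* is the largest mass of an interval. Put $\beta_{\mathcal G}(m)=\sum_{I,J\in\mathcal G}\nu_m(I\times J)_+$. Then $\beta(m)=\sup_{\mathcal G}\beta_{\mathcal G}(m)$. For a probability matrix $M$ with positive row sums $p_i$ and column sums $q_j$, write
$$c_{ij}=M_{ij}/(p_iq_j),\qquad \nu_{ij}=M_{ij}-p_iq_j .$$

**Bands and ladders.** The following sets are finite unions of rectangles, either in the plane or in the index set of a matrix.

A *north-west set* contains, with $(x,y)$, every $(x',y')$ with $x'\le x$ and $y'\ge y$. A *south-east set* is the complement of a north-west set.

A *band* is a set that contains $[x,x']\times[y,y']$ whenever it contains the corners $(x,y')$ and $(x',y)$. North-west sets, south-east sets and intersections of bands are bands. The complement of a band $B$ is a disjoint union of a north-west set and a south-east set, namely $B^*\setminus B$ and the complement of $B^*$, where $B^*$ is the north-west closure of $B$. A $K\times K$ grid has at most $4^K$ north-west sets, and hence at most $16^K$ bands.

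A *ladder* is a possibly empty union $\bigcup_{k\le r}I_k\times J_k$ with intervals $I_1<\dots<I_r$ and $J_1<\dots<J_r$. Every ladder is a band.

The sections of a band are intervals. So for every probability measure $\hat\pi$ and every band $B$,
$$|\hat\pi^2(B)-\pi^2(B)|\le2\delta,\qquad \delta:=\sup_{I\text{ interval}}|\hat\pi(I)-\pi(I)|.\tag{2}$$

**Remark 1.** The $\mathrm{TP}_r$ property of a matrix is preserved when adjacent rows are merged or a row is split into proportional copies, and likewise for columns. We also use the following two facts.

(i) If $\mu_1$ is $\mathrm{TP}_r$, then so is every $\mu_m$. Indeed, by martingale convergence, $\mu_{m+1}(I\times J)$ is the limit of $\sum_{A\in\mathcal G}\mu_m(I\times A)\mu_1(A\times J)/\pi(A)$ along a generating sequence of grids, and the Cauchy–Binet formula applies.

(ii) Let $F$ be the distribution function of $\pi$, and let $V_t$ be independent uniform variables, independent of the process. Then $F(X_t-)+V_t\,\pi(\{X_t\})$ is a stationary Markov process with uniform marginals. It has the same $\beta$ and $\rho$ as $(X_t)$ and inherits the $\mathrm{TP}_r$ property. Its ranks are those of $(X_t)$ with ties broken at random. All our estimators use only these ranks, so in defining and analysing them we take $\pi$ to be uniform on $[0,1]$.

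We use three published results in the proofs.

- *Whitney's density theorem* [14, 7]. Every $\mathrm{TP}_r$ matrix is a limit of matrices whose minors of order at most $r$ are strictly positive.
- *Berbee's coupling* [15]. Any $k$ blocks of the process that are at least $g$ time steps apart can be coupled with independent blocks having the same individual laws, with failure probability at most $(k-1)\beta(g)$.
- *Moment matching* [12, 13]. For each $R\ge1$ there are two laws on $[-1,1]$ with the same first $R$ moments whose mean absolute values differ by at least $c/R$.

## 3 Problem Formulation

We observe $X_0,\dots,X_{n-1}$ with $n\ge30$. The marginal law, the transition kernel and the mixing rate are unknown. For a class $\mathcal C$ of stationary Markov processes, the minimax risk at lag $m$ is
$$\mathcal R_n(m,\mathcal C)=\inf_{T}\sup_{\mathcal C}\mathbb E|T-\beta(m)|,$$
where $T$ ranges over all estimators, including randomized ones. Our aim is to determine how this risk depends on the order of total positivity.

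## 4 Theoretical Results

### 4.1 Total positivity of order three

The estimators rest on the following representation.

**Theorem 2.** *For every stationary $\mathrm{TP}_3$ Markov process and every $m\ge1$,*
$$\beta(m)=\sup_{B\text{ a band}}\nu_m(B)\qquad\text{and}\qquad\beta(m)\le2\rho(m).$$

Let $\hat\pi$ be the empirical law of the sample and $\hat\mu_m$ that of all the observed pairs $(X_t,X_{t+m})$. Define
$$\hat\beta(m)=\max_{B\text{ a band}}(\hat\mu_m-\hat\pi^2)(B),\qquad \tilde\beta(m)=\min_{1\le j\le \min(m,n/2)}\hat\beta(j).\tag{3}$$
On the $n\times n$ array of ranks, a band is described by two nondecreasing sequences of endpoints. Dynamic programming over the current row and its two endpoints computes $\hat\beta(m)$ in $O(n^3)$ operations.

**Theorem 3.** *Suppose that the process is $\mathrm{TP}_3$ and satisfies (1). With $g=\lceil\gamma^{-1}\log(\eta n^3)\rceil$,*
$$\mathbb E\sup_{m\ge1}|\tilde\beta(m)-\beta(m)|\le C\sqrt{\frac gn}\,\log n .$$
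*Without total positivity, the same bound holds for $\mathbb E\sup_{m\geq1}(\tilde\beta(m)-\beta(m))_+$.*

To come closer to the parametric rate, we choose the band by testing it against ladders and then evaluate it on fresh data. Put $n_0=\lfloor n/5\rfloor$ and take five consecutive segments of length $n_0$. Now let $\hat\pi$ be the empirical law of the first segment. Let $\hat\mu'$ and $\hat\mu''$ be the empirical laws of the lag-$m$ pairs within the third and the fifth segment. Put $\hat\nu'=\hat\mu'-\hat\pi^2$ and $\hat\nu''=\hat\mu''-\hat\pi^2$.

For each power of two $K$ with $4\le K\le\sqrt n$, let $\mathcal G_K$ be the grid cut at the $K$-quantiles of $\hat\pi$. Let $\hat B_K$ be a band of this grid that minimizes
$$\Psi(B)=\max\Big\{\max_{A\subset B}\big(-\hat\nu'(A)\big),\ \max_{A\cap B=\emptyset}\hat\nu'(A)\Big\},$$
where $A$ ranges over the ladders of the grid. Define
$$\check\beta(m)=\max_K\hat\nu''(\hat B_K),\tag{4}$$
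with $\check\beta(m)=0$ if $m\ge n_0$.

**Theorem 4.**

*(a) For every stationary $\mathrm{TP}_3$ Markov process with $t_{\rm rel}<\infty$ and every $m\ge1$,*
$$\mathbb E|\check\beta(m)-\beta(m)|\le C\sqrt{\frac{(m+t_{\rm rel})\log\log n}{n}} .$$

*(b) Let $\mathcal T(t)$ be the class of such processes with $t_{\rm rel}\le t$. For all integers $1\le m\le t\le n$,*
$$c\sqrt{\frac tn}\le\mathcal R_n(m,\mathcal T(t))\le C\sqrt{\frac{t\log\log n}{n}} .$$

### 4.2 Below order three

Fix $\eta\ge1$ and $0<\gamma\le\log2$. Among the stationary Markov processes that satisfy (1), let $\mathcal M_3\subset\mathcal M_2\subset\mathcal M_{\rm sm}$ be those that are $\mathrm{TP}_3$, $\mathrm{TP}_2$ and stochastically monotone, respectively.

**Theorem 5.** *For every $m\ge1$ there are constants $c,C>0$, depending only on $m,\eta,\gamma$, such that for all sufficiently large $n$:*

*(a)* $\;c\,n^{-1/2}\le\mathcal R_n(m,\mathcal M_3)\le C\,n^{-1/2}\log^{3/2}n$;

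*(b)* $\;c\,n^{-1/3}/\log n\le\mathcal R_n(m,\mathcal M_2)\le C\,n^{-1/3}\log^2n$;

*(c)* $\;\mathcal R_n(m,\mathcal M_{\rm sm})\ge c$.

*All proofs are given in Section 7.*

## 5 Examples

**Diffusions and birth–death processes.** Observe a stationary regular scalar diffusion, or a stationary continuous-time birth–death process, at times $0,\Delta,2\Delta,\dots$. By the Karlin–McGregor theorem [16], $\det[P_\Delta(x_i,J_j)]$ for ordered points and intervals is the probability that independent copies travel from $x_i$ to $J_i$ without meeting. The sampled process is therefore $\mathrm{TP}_r$ for all $r$. The scale function and the speed measure are arbitrary, so discontinuous coefficients and sticky points are allowed.

These processes are reversible. If the spectral gap is $\lambda>0$, then $\rho(m)=e^{-\lambda m\Delta}$, and Theorem 2 gives
$$\beta(m)\le2e^{-\lambda m\Delta}.$$
The qualitative link between a spectral gap and exponential β-mixing is known [17]; here the constant is universal. With observation horizon $T=n\Delta$ and $m\Delta\le1/\lambda$, Theorem 4 gives an error of at most $C\sqrt{\log\log n/(\lambda T)}$. For birth–death processes, the number of states does not enter.

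**Monotone autoregressions.** Consider a stationary solution of
$$X_{t+1}=\Phi\big(b(X_t)+\epsilon_{t+1}\big),$$
where $b$ and $\Phi$ are nondecreasing and the i.i.d. innovations are Gaussian, logistic, exponential or Laplace. For these densities $f$, the kernel $f(y-x)$ is totally positive of all orders [7], and so is the process. The function $b$ may jump, and $\Phi$ may censor or round. This family includes both models simulated in [1]: the Gaussian AR(1) process with coefficient $1/2$ and its log-normal transform.

## 6 Discussion

Total positivity of order three makes the β-mixing coefficients estimable at an almost parametric rate, even when no density exists. At order two the exponent drops to $1/3$, and under stochastic monotonicity no uniform rate remains.

We do not know whether the factor $\sqrt{\log\log n}$ in Theorem 4 is necessary, and we have not determined the logarithmic factors in Theorem 5. We claim a polynomial-time algorithm only for (3). The estimators (3) and (4) do not use the mixing parameters, but their error bounds do, so these bounds are not fully empirical confidence intervals. Finally, the arguments depend on the order of the real line and do not cover multivariate diffusions.

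## 7 Technical Proofs

We begin with three deterministic lemmas.

**Lemma 6.** *Let $M$ be a $k\times k$ $\mathrm{TP}_3$ probability matrix with positive marginals, where $k\ge3$. There are nondecreasing sequences $s_i\le t_i$ with the following properties.*

1. *$\nu\ge0$ on the band $B=\{(i,j):s_i\le j\le t_i\}$.*
2. *$\nu\le0$ on the north-west set $U=\{j>t_i\}$ and on the south-east set $V=\{j<s_i\}$.*
3. *If $[i,i']\times[j,j']$ lies in one of $U,B,V$, then $\nu_{ij}\nu_{i'j'}\ge\nu_{ij'}\nu_{i'j}$.*

*Proof.* There are finitely many choices of $(s_i,t_i)$, so the conclusion passes to limits. By Whitney's theorem we may assume that all minors of order at most three are positive. Put $a_{ij}=c_{ij}-1$. After a further small perturbation, no $a_{ij}$ and no $a_{i+1,j}-a_{ij}$ vanishes.

Let $c[(x,i,i+1),(y,j,j+1)]$ be the $3\times3$ matrix with the indicated rows and columns, in that order. We have $\sum_xp_xc_{xj}=\sum_yq_yc_{iy}=1$. Linearity of the determinant in the first row, and then in the first column, gives
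$$\sum_{x,y}p_xq_y\det c[(x,i,i+1),(y,j,j+1)]
=\det\begin{pmatrix}1&1&1\\1&c_{ij}&c_{i,j+1}\\1&c_{i+1,j}&c_{i+1,j+1}\end{pmatrix}
=\det\begin{pmatrix}a_{ij}&a_{i,j+1}\\a_{i+1,j}&a_{i+1,j+1}\end{pmatrix}.$$
Terms with a repeated row or column vanish. In every other term, $x$ lies before or after both $i$ and $i+1$, so an even permutation sorts the rows. The same holds for the columns. Hence every contiguous $2\times2$ minor of $a$ is positive.

Fix $i<k$ and consider the planar vectors $z_j=(a_{ij},a_{i+1,j})$. The ratio $c_{i+1,j}/c_{ij}$ increases with $j$, so the $z_j$ lie first below and then above the diagonal. Measure their polar angles $\vartheta_j$ in $(-135^\circ,45^\circ)$ below the diagonal and in $(45^\circ,225^\circ)$ above it. Since $\det(z_j,z_{j+1})>0$, the angles increase within each half-plane. They therefore increase throughout.

Now $a_{ij}>0$ exactly when $\vartheta_j\in(-90^\circ,90^\circ)$, and $a_{i+1,j}>0$ exactly when $\vartheta_j\in(0^\circ,180^\circ)$. Every row has a positive entry, because its weighted sum is zero. So the positive entries of each row form an interval $[s_i,t_i]$, with $s_i\le s_{i+1}$ and $t_i\le t_{i+1}$. This proves the first two properties.

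On a rectangle of constant sign, all the cross-ratios $a_{xy}a_{x+1,y+1}/(a_{x,y+1}a_{x+1,y})$ exceed one. Multiplying them proves the third. ∎

**Lemma 7.** *In Lemma 6, let $D$ be a band contained in one of $U,B,V$. Then some ladder $A\subset D$ satisfies $|\nu(A)|\ge|\nu(D)|/32$.*

*Proof.* The matrix $\omega=|\nu|\mathbf 1_D$ is $\mathrm{TP}_2$. Indeed, if $i<i'$, $j<j'$ and $\omega_{ij'}\omega_{i'j}>0$, then the whole rectangle lies in $D$ and Lemma 6 applies.

Ignore the zero rows. For each other row, let $\omega_i$ be the row normalized to a probability, and put $T_i(j)=\omega_i([j,k])$. Let $u_i\le v_i\le e_i$ be the largest $j$ for which $T_i(j)$ is at least $1/2$, $1/4$ and $1/8$, respectively. These indices lie in the support of row $i$. By $\mathrm{TP}_2$, they are nondecreasing in $i$.

Group the rows greedily. The first unassigned row $i_0$ is a leader, and its group consists of the rows $i\ge i_0$ with $u_i\le v_{i_0}$. Write $v=v_{i_0}$ and $e=e_{i_0}$, and let $i^*$ be the last row of the group. Assign to the group the rectangle $[i_0,i^*]\times[v,e]$. It lies in $D$, because $(i_0,e)$ and $(i^*,u_{i^*})$ do and $u_{i^*}\le v$.

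We have $\omega_{i_0}([v,e])\ge1/8$. For each row $i$ of the group, $\omega_i([1,e])\ge1/2$, and $\mathrm{TP}_2$ gives
$$\frac{\omega_i([v,e])}{\omega_i([1,e])}\ge\frac{\omega_{i_0}([v,e])}{\omega_{i_0}([1,e])}\ge\frac18 .$$
So the rectangles together carry at least $1/16$ of the mass of $\omega$.

Let $i_1$ and $i_2$ be the next two leaders, when they exist. Then $T_{i_1}(v+1)\ge1/2$. If $e>v$, then $\mathrm{TP}_2$ gives
$$T_{i_1}(e)\ge T_{i_1}(v+1)\,\frac{T_{i_0}(e)}{T_{i_0}(v+1)}\ge\frac12\cdot\frac{1/8}{1/4}=\frac14 .$$
Thus $v_{i_1}\ge e$, which is also true if $e=v$. It follows that $v_{i_2}\ge u_{i_2}>v_{i_1}\ge e$. The odd-numbered rectangles therefore form a ladder, and so do the even-numbered ones. Take the heavier of the two. ∎

**Lemma 8.** *If $\mu_m$ is $\mathrm{TP}_2$ and $\mathcal G$ has mesh at most $\varepsilon$, then $\beta(m)-\beta_{\mathcal G}(m)\le8\varepsilon$.*

*Proof.* It suffices to compare $\mathcal G$ with any finer grid. By Whitney's theorem and continuity, we may assume that the matrix of the finer grid has positive entries. For a fixed column $j$,
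$$\frac1{c_{ij}}=\sum_yq_y\frac{c_{iy}}{c_{ij}}=\alpha_i+\alpha_i',\tag{5}$$
where $\alpha_i$ collects the terms $y<j$ and half of the term $y=j$. By $\mathrm{TP}_2$, $\alpha_i$ is nonincreasing and $\alpha_i'$ is nondecreasing in $i$. Both are at least $q_j/2$.

Put $\psi_i=(1-c_{ij})_+=1-1/\max(1,\alpha_i+\alpha'_i)$. The partial derivatives of this expression are bounded by $\min(1,\alpha^{-2})$ and $\min(1,\alpha'^{-2})$, and each bound integrates to $2$ over $(0,\infty)$. So the sequence $(\psi_i)$ has total variation at most $4$.

The grid coefficient equals $\sum(\nu_{ij})_-$. Merging the rows in an interval $I\in\mathcal G$ changes the contribution of column $j$ only if $\psi$ vanishes somewhere on $I$. In that case the loss is at most $\varepsilon q_j$ times the variation of $\psi$ on $I$. Merging rows thus costs at most $4\varepsilon$ in total. The merged matrix is $\mathrm{TP}_2$, and merging its columns costs at most another $4\varepsilon$. ∎

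**Proof of Theorem 2.** By Remark 1, $\mu_m$ is $\mathrm{TP}_3$ and we may take $\pi$ uniform. The first claim follows from Lemma 6 on taking the supremum over grids.

For the second, the rows of $\nu$ sum to zero, so
$$\nu(\{i\}\times[s_i,t_i])=\nu(\{i\}\times[1,t_i])+\nu(\{i\}\times[s_i,k]).$$
For fixed $t$, the ratio $\nu(\{i\}\times[1,t])/p_i$ is nonincreasing in $i$. With $P_i=p_1+\dots+p_i$, it is therefore at most
$$\nu([1,i]\times[1,t])/P_i\le\rho(m)/(2\sqrt{P_i}).$$
Since $\sum_ip_iP_i^{-1/2}\le2$, the first terms on the right sum to at most $\rho(m)$. Reversing the order of both axes gives the same bound for the second terms. ∎

The next lemma is a standard Bernstein bound for Markov chains, as in [18], in the form that we need.

**Lemma 9.** *Let $\hat\mu$ be the empirical law of $n'$ consecutive pairs $(X_t,X_{t+m})$, where $m\ge0$. Let $g\ge1$ and $1\le N\le n'/(m+g)$. If $\rho(g)\le1/2$, then for all $|f|\le1$ and $|\theta|\le cN$,*
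$$\mathbb E\exp\{\theta(\hat\mu f-\mu_mf)\}\le\exp\{C\theta^2\mu_m(f^2)/N\}.\tag{6}$$
*Without the assumption on $\rho(g)$, there is a random probability measure that satisfies (6) and equals $\hat\mu$ with probability at least $1-n'\beta(g)$.*

*Proof.* Split the times into residue classes modulo $m+g$. Each class has at least $N/2$ elements. By convexity it suffices to prove (6) for the average over one class.

The pairs $Z_1,Z_2,\dots$ in a class form a stationary Markov chain. If $\rho(g)\le1/2$, its operator $Q$ has norm at most $1/2$ on centred functions in $L^2(\mu_m)$. Let $\bar f=f-\mu_mf$, $\sigma=\|\bar f\|_2$ and $|s|\le1/5$. Let $E$ be multiplication by $e^{s\bar f}$, and write $(EQ)^k1=x_k+r_k$ with $x_k$ constant and $r_k$ centred. Then $x_k=\mathbb E\exp\{s\sum_{i\le k}\bar f(Z_i)\}$. With $\epsilon=2|s|\sigma\ge\|e^{s\bar f}-1\|_2$,
$$x_{k+1}\le(1+s^2\sigma^2)x_k+\tfrac12\epsilon\|r_k\|_2,\qquad\|r_{k+1}\|_2\le\epsilon x_k+\tfrac34\|r_k\|_2 .$$
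So $x_k+2\epsilon\|r_k\|_2$ grows by a factor of at most $1+9s^2\sigma^2$ per step, and $x_k\le e^{9ks^2\sigma^2}$. This gives (6).

For the last claim, use Berbee's coupling to replace each class by independent pairs, to which the same calculation applies. ∎

We record two consequences. Suppose that $H$ deviations $\hat\mu f-\mu_mf$, possibly at different lags, satisfy (6) with $\mu_m(f^2)\le v$. The exponential maximal inequality gives
$$\mathbb E\max|\hat\mu f-\mu_mf|\le C\sqrt{v\log(2H)/N}+C\log(2H)/N.\tag{7}$$
Next take $m=0$ and uniform $\pi$. Bracket an interval between two intervals with endpoints in $2^{-J}\mathbb Z$, where $2^J\asymp N$. Each bracket is a union of dyadic intervals, with at most two of each length. Applying (7) to each length bounds the quantity $\delta$ of (2):
$$\mathbb E\delta\le C\sum_{j=1}^{J}\big(\sqrt{j2^{-j}/N}+j/N\big)+C/N\le C/\sqrt N.\tag{8}$$

**Proof of Theorem 3.** Put $N=n/(4g)$. We may assume $\sqrt N\ge\log n$, since otherwise the bound is trivial. As $\beta$ is nonincreasing and $\hat\beta\ge0$,
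$$\sup_{m\ge1}|\tilde\beta(m)-\beta(m)|\le\max_{m\le g}|\hat\beta(m)-\beta(m)|+\beta(g).$$
The same inequality holds for positive parts. By Lemma 9 we may assume (6) for $\hat\pi$ and for all $\hat\mu_m$ with $m\le g$, at a cost of $(g+1)n\beta(g)\le2/n$ in probability.

*Lower deviation.* By Theorem 2, for each $m$ there is a fixed band $B_m$ with $\nu_m(B_m)\ge\beta(m)-1/n$. By (2), (7) and (8),
$$\mathbb E\max_{m\le g}(\beta(m)-\hat\beta(m))_+\le C\log n/\sqrt N.$$

*Upper deviation.* This part does not use total positivity. Let $w_m\in[0,1]$ be the density of $\mu_m\wedge\pi^2$ with respect to $\mu_m$, and put $\xi_m(S)=(\mu_m-\hat\mu_m)(w_m\mathbf 1_S)$. Note that $\mu_m(w_m^2\mathbf 1_S)\le\pi^2(S)$. Let the complement of a band $B$ be the disjoint union of a north-west set $U$ and a south-east set $V$. Then
$$(\hat\mu_m-\hat\pi^2)(B)\le\pi^2(U\cup V)-\hat\mu_m(w_m\mathbf 1_{U\cup V})+2\delta\le\beta(m)+\xi_m(U)+\xi_m(V)+2\delta .$$

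Let $U_j$ be the union of the dyadic squares of side $2^{-j}$ contained in $U$, and put $U_{-1}=\emptyset$. At most $2^{j+1}$ such squares meet both $U$ and its complement, so $\pi^2(U\setminus U_j)\le2^{1-j}$. The set $U_j$ takes at most $4^{2^j}$ values, and it determines $U_{j-1}$. Choose $J$ with $2^J\asymp\sqrt N$. Then
$$\xi_m(U)\le2^{1-J}+\sum_{j=0}^J\xi_m(U_j\setminus U_{j-1}).$$
By (7), the expected maximum of the $j$th summand over $U$ and $m\le g$ is at most
$$C\sqrt{(1+2^{-j}\log n)/N}+C(2^j+\log n)/N .$$
These bounds sum to at most $C\log n/\sqrt N$. South-east sets are treated in the same way. ∎

**Proof of Theorem 4.** Put $\ell=2\log\log n$ and $N=n/(10(m+t_{\rm rel}))$. We may assume $N\ge16\ell$, since otherwise (a) is trivial. By Berbee's coupling and Theorem 2, the three retained segments may be taken independent. The cost in probability is at most
$$2\beta(n_0)\le4\cdot2^{-\lfloor n_0/t_{\rm rel}\rfloor}\le C/\sqrt N.$$
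Lemma 9 gives (6) for $\hat\pi$, $\hat\mu'$ and $\hat\mu''$. We drop the subscript $m$.

There are at most $\log_2n$ bands $\hat B_K$, and they are independent of $\hat\mu''$. By (2), (7) and (8),
$$\mathbb E\big|\check\beta-\max_K\nu(\hat B_K)\big|\le C\sqrt{\ell/N}.$$
Since $\nu(\hat B_K)\le\beta$ for every $K$, it remains to find one $K$ with $\mathbb E[\beta-\nu(\hat B_K)]\le C\sqrt{\ell/N}$.

Take the largest power of two $K\le\sqrt{N/\ell}$, and condition on the first segment. The mesh of $\mathcal G_K$ is at most $\Lambda/K$, where $\Lambda=2+K\delta$. By (8), $\mathbb E\Lambda\le C$. Let $U,B,V$ be given by Lemma 6 for this grid. By Lemma 8,
$$\beta-\nu(B)\le8\Lambda/K.\tag{9}$$

On each cell $R$ let $w=\min(1,\pi^2(R)/\mu(R))$, with $w=1$ if $\mu(R)=0$. With $A$ ranging over the ladders of the grid, put
$$\xi(A)=(\hat\mu'-\mu)(w\mathbf 1_A),\qquad Z=\max_A|\xi(A)|,\qquad Z'=\max_A\,(\mu-2\hat\mu')\big((1-w)\mathbf 1_A\big).$$

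*Step 1: a deterministic bound.* If $A\subset B$, then $\mu(w\mathbf 1_A)=\pi^2(A)$, so $-\hat\nu'(A)\le Z+2\delta$. If $A\cap B=\emptyset$, then $w=1$ on $A$ and $\mu(A)\le\pi^2(A)$, so $\hat\nu'(A)\le Z+2\delta$. Hence
$$\Psi(\hat B_K)\le\Psi(B)\le Z+2\delta .$$

For a ladder $A\subset\hat B_K\setminus B$, it follows that
$$|\nu(A)|\le-\hat\nu'(A)+Z+2\delta\le2Z+4\delta.$$
For a ladder $A\subset B\setminus\hat B_K$,
$$\hat\mu'((1-w)\mathbf 1_A)=\hat\nu'(A)+\hat\pi^2(A)-\hat\mu'(w\mathbf 1_A)\le2Z+4\delta,$$
and so $\nu(A)=\mu((1-w)\mathbf 1_A)\le Z'+4Z+8\delta$.

Write the complement of $\hat B_K$ as the disjoint union of a north-west set $\hat U$ and a south-east set $\hat V$. The symmetric difference of $B$ and $\hat B_K$ is the union of the four bands $B\cap\hat U$, $B\cap\hat V$, $U\cap\hat B_K$ and $V\cap\hat B_K$. Lemma 7 applies to each of them, so
$$\nu(B)-\nu(\hat B_K)\le128\,(Z'+4Z+8\delta).\tag{10}$$

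*Step 2: the bound on $Z'$.* For $f=(1-w)\mathbf 1_A$ we have $\mu(f^2)\le\mu f$. So (6), with $\theta$ a sufficiently small multiple of $N$, gives $\mathbb E\exp\{\theta(\mu f/2-\hat\mu'f)\}\le1$. There are at most $16^K$ ladders, and hence $\mathbb EZ'\le CK/N\le C/\sqrt N$.

*Step 3: the bound on $Z$.* First consider ladders made of dyadic rectangles of one fixed shape, $2^a$ rows by $2^b$ columns. Put $\sigma=2^{(a+b)/2}/K$. The number of such ladders with $r$ rectangles is
$$\binom{K2^{-a}}r\binom{K2^{-b}}r\le\frac{\sigma^{-2r}}{(r!)^2},$$
and each has $\mu(w^2\mathbf 1_A)\le\pi^2(A)\le r\Lambda^2\sigma^2$.

Take $\theta=c_0\sqrt{N\ell}/(\Lambda\sigma)$ with $c_0$ a small absolute constant. Since $\sigma\ge1/K$, we have $\theta\le c_0N$, and (6) gives $\mathbb Ee^{\theta|\xi(A)|}\le2e^{r\ell}$. Define
$$W_{ab}=\max_A\big(|\xi(A)|-3r(A)\ell/\theta\big)\ge0,$$
where the maximum is over ladders of this shape and $r(A)$ counts their rectangles. Then
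$$\mathbb Ee^{\theta W_{ab}}\le2\sum_{r\ge0}\frac{(e^{-\ell}/\sigma)^{2r}}{(r!)^2}\le2\exp(2e^{-\ell}/\sigma).$$
By Jensen's inequality, $\mathbb EW_{ab}\le C\Lambda(\sigma+e^{-\ell})/\sqrt N$. The values of $\sigma$ over all shapes have a bounded sum, and there are at most $C\log^2n=Ce^\ell$ shapes. Therefore $\sum_{a,b}\mathbb EW_{ab}\le C\Lambda/\sqrt N$.

Now take any ladder, with rectangles of $k_i$ rows and $l_i$ columns. Decompose each side into dyadic intervals, with at most two of each length. The resulting dyadic rectangles of a given shape form at most four ladders. The sum of $\sigma$ over all the dyadic rectangles is at most $C\sum_i\sqrt{k_il_i}/K$, which is at most $C$ by Cauchy–Schwarz. Since $3\ell/\theta$ is a constant multiple of $\Lambda\sigma\sqrt{\ell/N}$,
$$Z\le C\Lambda\sqrt{\ell/N}+4\sum_{a,b}W_{ab}.$$
Averaging over the first segment gives $\mathbb EZ\le C\sqrt{\ell/N}$. Together with (8), (9) and (10), this proves (a) and the upper bound in (b).

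*The lower bound.* Let $\lambda=2^{-1/t}$. Consider the stationary chain on $\{0,1\}$ that keeps its state with probability $\lambda$ and otherwise draws a fresh Bernoulli$(p)$ value. It is $\mathrm{TP}_3$, with $\rho(k)=\lambda^k$ and $\beta(m)=2p(1-p)\lambda^m$.

Compare $p=1/4$ with $p=1/4+\varepsilon$, where $\varepsilon\le1/8$. By conditioning on the refresh times, the Kullback–Leibler divergence between the two path laws is at most $C\varepsilon^2(1+n(1-\lambda))\le C\varepsilon^2n/t$. The two values of $\beta(m)$ differ by at least $\lambda^m\varepsilon/2$. Le Cam's two-point bound with $\varepsilon=c\sqrt{t/n}$ gives a risk of at least $c\lambda^m\sqrt{t/n}$. For $m\le t$ we have $\lambda^m\ge1/2$. ∎

Under $\mathrm{TP}_2$, bands are replaced by the following family of sets.

**Lemma 10.** *Let $K=2^J\ge4$. There is a family $\mathcal S$ of subsets of $\{1,\dots,K\}^2$ with $\log|\mathcal S|\le CKJ^3$ and the following property. For every $\mathrm{TP}_2$ probability matrix whose row and column sums lie in $(1/(2K),2/K)$,*
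$$\max_{S\in\mathcal S}\nu(S)\ge\sum_{i,j}(\nu_{ij})_+-CJ^2/K.$$

*Proof.* Arrange the dyadic intervals of rows in a binary tree of depth $J$. For $1\le d\le J$ put $\varepsilon_d=2^d/K$. Let $\mathcal V_d$ consist of $0$ and the numbers $\pm K^{-1}(1+\varepsilon_d)^k$, for $k$ from $0$ up to the first value at which the modulus is at least $5J$. Then $|\mathcal V_d|\le CJ/\varepsilon_d$.

Let $\mathcal S$ consist of all sets $\{(i,j):\sum_{I\ni i}h_I(j)>0\}$, where each node $I$ of depth $d\ge1$ carries a monotone function $h_I$ with values in $\mathcal V_d$. There are at most $2(K+1)^{|\mathcal V_d|}$ such functions. Hence $\log|\mathcal S|\le C\sum_d2^dJ^2/\varepsilon_d=CKJ^3$.

By approximation we may assume that the matrix has positive entries. Let $c_I(j)$ be the $p$-weighted average of $c_{ij}$ over $i\in I$. It equals $1$ at the root. Put
$$\lambda_I(j)=\log\big(c_I(j)/c_{\mathrm{parent}(I)}(j)\big),$$
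so that $\log c_{ij}=\sum_{I\ni i}\lambda_I(j)$. By $\mathrm{TP}_2$, each $\lambda_I$ is monotone. The bounds on the row sums give $\lambda_I\le\log5<2$.

Let $h_I(j)$ be the least element of $\mathcal V_d$ that is at least $\lambda_I(j)$. Then $h_I\le4$, and the resulting set $S$ contains $\{c>1\}$.

Fix $(i,j)\in S$. Along the path to $i$, the negative values $h_I(j)$ sum to more than $-4J$. So none of them is the least element of its $\mathcal V_d$, and on this path
$$h_I-\lambda_I\le\varepsilon_d|\lambda_I|+1/K,\qquad|\lambda_I|\le2|h_I|+1/K.$$
The second inequality shows that $\log c_I(j)\ge-9J$ at every node of the path. If $c_{ij}\le1$, the first gives
$$1-c_{ij}\le-\log c_{ij}\le\sum_{I\ni i}\varepsilon_{d(I)}|\lambda_I(j)|+J/K.\tag{11}$$

Fix $j$ and $d$, and put $\phi_I=\min(-\log c_I(j),9J)$ for the nodes $I$ of depth $d$. Apply (5) to the matrix merged at this depth. Truncating $\alpha_I$ and $\alpha_I'$ at $e^{9J}$ does not change $\phi_I$. The truncated sequences are monotone and lie in $[1/(4K),e^{9J}]$, so $(\phi_I)$ has total variation at most $CJ$.

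The value of $c$ at a parent lies between its values at the two children. Hence $|\lambda_I(j)|\le|\phi_I-\phi_{\mathrm{sibling}(I)}|$ for every node that occurs in (11). A node of depth $d$ has mass at most $2^{1-d}$. Summing (11) over $S\cap\{c\le1\}$ with weights $p_iq_j$ therefore bounds the loss by
$$\sum_d\varepsilon_d2^{1-d}\,CJ+J/K\le CJ^2/K.\qquad∎$$

**Proof of Theorem 5.** Constants may now depend on $m,\eta,\gamma$. Part (a) follows from Theorem 3 and the two-point construction above with $t=1$.

*Upper bound in (b).* Take a power of two $K\asymp n^{1/3}$ and the grid $\mathcal G_K$ built from the first segment. Use Berbee's coupling and Lemma 9 with $g$ as in Theorem 3. At a cost of $O(1/n)$ in probability, the first and third segments are independent and satisfy (6) with $N\asymp n/\log n$.

A Chernoff bound from (6), applied to the intervals with endpoints in $(16K)^{-1}\mathbb Z$, shows that $\delta\le1/(4K)$ except with probability $O(1/n)$. On this event Lemma 10 applies to the grid.

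Let $\hat p$ be the vector of cell frequencies in the third segment, and use the estimator $\max_{S\in\mathcal S}(\hat\mu'-\hat p\otimes\hat p)(S)$. The variance bound implied by (6) gives $\mathbb E\sum_i|\hat p_i-p_i|\le C\sqrt{K/N}$. By (7) and Lemmas 8 and 10, the risk is at most
$$C\frac{\log^2K}K+C\sqrt{\frac{K\log^3K}N}\le Cn^{-1/3}\log^2n .$$

*Lower bound in (b).* Work on $[0,1]$ with Lebesgue measure, and put $x(u)=u-1/2$. Let $y$ and $h$ take the values $(-1,0,1)$ and $(-1,2,-1)$, respectively, on the three thirds of the interval.

Fix a smooth mean-zero function $z$ that is symmetric about $1/2$, vanishes on $[5/6,1]$, and satisfies $|z|,|z'|\le1/200$ and $\kappa:=\langle z,h\rangle>0$. Divide $[5/6,1]$ into $K=\lceil n^{1/3}\rceil$ equal intervals. On the $k$th interval place a scaled copy $\psi_k$ of a fixed smooth mean-zero bump, with $|\psi_k'|\le1/200$ and $\|\psi_k\|_1=c_1K^{-2}$. For $\xi\in[-1,1]^K$ put $\zeta=z+\sum_k\xi_k\psi_k$ and
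$$p_\xi(u,v)=1+\tfrac12x(u)y(v)+\zeta(u)h(v).$$

This transition density is doubly stochastic and takes values in $[0.7,1.3]$, so $\beta(k)\le2^{-k}$. As $v$ runs through the three thirds, $\partial_u\log p_\xi(u,v)$ lies below $-0.3$, then in $[-0.03,0.03]$, then above $0.3$. It is thus nondecreasing in $v$, and the process belongs to $\mathcal M_2$.

We have $\langle x,y\rangle=2/9$, $\langle x,h\rangle=\langle\zeta,y\rangle=0$ and $\langle\zeta,h\rangle=\kappa<1/9$. The $m$-step density is therefore
$$1+\tfrac12 9^{1-m}x(u)y(v)+\kappa^{m-1}\zeta(u)h(v).$$
If $a\ge|b|$, then $\int|ay+bh|=\frac23(a+|b|)$. This applies for every $u\in[5/6,1]$, and gives
$$\beta(m)=\beta_0+\tfrac13\kappa^{m-1}c_1K^{-2}\sum_k|\xi_k|,\tag{12}$$
where $\beta_0$ does not depend on $\xi$.

Draw the $\xi_k$ independently from one or the other of the two moment-matching laws, with $R=\lceil\log n\rceil$. The two prior means of (12) differ by at least $c/(KR)$. The prior standard deviations are $O(K^{-3/2})$, which is of smaller order. It therefore suffices to show that the total variation distance between the two mixtures of path laws tends to zero.

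Label each observation by its third and, when it lies in $[5/6,1]$, by its small interval. The density $p_\xi(u,v)$ depends on $v$ only through its label, and each $\psi_k$ has mean zero. Hence the law of the label sequence does not depend on $\xi$, and the observations are independent given that sequence.

Let $n_k$ be the number of visits to the $k$th small interval before the final time. Their conditional likelihood ratio relative to $\xi=0$ is $\prod_t(1+\xi_kf_t(X_t))$, where $f_t(u)=\psi_k(u)h(X_{t+1})/p_0(u,X_{t+1})$. The function $f_t$ is determined by the labels, is centred under $\xi=0$, and satisfies $|f_t|\le1/K$.

Each step enters a given small interval with conditional probability at most $1/(3K)$. So $n_k\le n/K\le K^2$ for all $k$, with probability tending to one. On this event, expand the product in its orthogonal terms. Those of degree at most $R$ agree under the two priors, so the squared $L^2$ distance between the two mixed likelihood ratios for interval $k$ is at most
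$$4\sum_{r>R}\binom{n_k}rK^{-2r}\le4\sum_{r>R}\frac1{r!}\le\frac4{R!}.$$
Given the labels, both mixtures factor over the intervals. Their total variation distance is therefore at most $K/\sqrt{R!}\to0$. This gives the lower bound $c/(KR)\ge cn^{-1/3}/\log n$.

*Part (c).* Divide $[1/4,3/4]$ into $K\ge3$ equal intervals. On each, let $\zeta$ equal an independent fair sign on the left half and the opposite sign on the right half. Set $\zeta=0$ elsewhere. With $H=(x+\zeta)/2$, consider the transition density
$$p(u,v)=1+x(u)H(v).$$
It is doubly stochastic and at least $1/2$, so $\beta(k)\le2^{-k}$. It is stochastically monotone, because $\int_v^1H\ge0$ for all $v$. The same holds for the reference process with $\zeta\equiv0$. In both cases,
$$\beta(m)=\tfrac12\|x\|_1\|H\|_1\,|\langle x,H\rangle|^{m-1}.$$

The reference process has $\|H\|_1=1/8$ and $\langle x,H\rangle=1/24$. For every choice of signs, $\|H\|_1\ge5/16$, and $\langle x,H\rangle\to1/24$ uniformly in the signs as $K\to\infty$. So for large $K$ the coefficient $\beta(m)$ exceeds that of the reference process by a constant depending only on $m$.

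Suppose that no two observations fall in the same small interval. Then the path density, averaged over the signs, equals that of the reference process. For fixed $n$, this event has reference probability tending to one as $K\to\infty$. The mixture thus converges to the reference law in total variation, and Le Cam's bound gives (c). ∎
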